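# The almost-everywhere order of eighth-order multiple-root finders with principal roots

Claude

*Autonomous unpublished manuscript*

**Abstract** Many high-order methods for zeros of known multiplicity $m\ge2$ use $m$-th roots of ratios of function values. Their convergence proofs use analytic branches, whereas software returns the principal branch. We study the order, with principal roots, of the eighth-order family of Behl, Cordero, Motsa and Torregrosa. We assume explicit nondegeneracy conditions, which hold for generic functions and for the three methods tested by those authors. At a double zero, the order is exactly $2^{7/4}\approx3.364$ from almost every nearby complex starting point, and the nearby points of order eight form a set of Hausdorff dimension $4/3$. For every $m\ge2$, the order exists almost everywhere near the zero and is less than four, the order of two modified Newton steps of the same total cost. For a class of $k$-step schemes of formal order $2^k$, the almost-everywhere order at a double zero is $2^{2-2^{1-k}}$.

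**Keywords** Nonlinear equations, multiple roots, principal branch, order of convergence, expanding maps, Hausdorff dimension.

## 1 Introduction

Let $\xi$ be a zero of known multiplicity $m\ge2$ of an analytic function $f$. The modified Newton method

$$x_{n+1}=x_n-m\frac{f(x_n)}{f'(x_n)}\tag{1}$$

converges quadratically with two evaluations per step. Multipoint methods aim at order $2^{N-1}$ with $N$ evaluations. For simple zeros and methods without memory, this is the bound conjectured by Kung and Traub [1] and recently proved by Colbrook [2].

Behl et al. [3] proposed the four-evaluation family

$$
\begin{aligned}
y_n&=x_n-m\frac{f(x_n)}{f'(x_n)},\\
z_n&=y_n-\frac{f(x_n)}{f'(x_n)}\,u_nQ(h_n),\\
x_{n+1}&=z_n-\frac{f(x_n)}{f'(x_n)}\,u_nt_nG(h_n,t_n),
\end{aligned}\tag{2}
$$

where

$$u_n=\Big(\frac{f(y_n)}{f(x_n)}\Big)^{1/m},\qquad t_n=\Big(\frac{f(z_n)}{f(y_n)}\Big)^{1/m},\qquad h_n=\frac{u_n}{a_1+a_2u_n},\quad a_1\neq0.$$

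They gave conditions on the analytic weights $Q,G$ for order eight. Related families of orders eight and sixteen followed [4, 5].

Petković and Petković [6] explained that (2) is a simple-zero method applied to $f^{1/m}$. They noted that software computes principal roots, and criticized the cost of doing so, while retaining order eight. The closest earlier work is by Ralević and Ćebić [7]. Treating odd and even multiplicities separately, they identified cases in which two fourth-order families of this kind lose their optimal order. Thus it is known that such schemes can lose order.

A bad step does not determine the speed of an orbit, since it might occur only once. We therefore ask: *what order does (2), with principal roots, have from a typical point of its dynamical plane near $\xi$?* We know of no earlier answer for any method of this type. We measure the order of an orbit by

$$\operatorname{ord}(x_0)=\lim_{n\to\infty}\big|\log|x_n-\xi|\big|^{1/n},$$

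which is its R-order whenever the limit exists.

Under hypotheses (H1) and (H2) below, the argument of the error asymptotically follows an expanding circle map with slopes $2$, $4$ and $8$. The order is the exponential of the Lyapunov exponent of that map. This gives the value $2^{7/4}$ and the dimension spectrum for $m=2$ (Theorem 2), and an almost-everywhere order below four for all $m\ge3$ (Theorem 3). The idea of expressing an algorithm's rate as an ergodic average was developed for search algorithms by Pronzato, Wynn and Zhigljavsky [8]. Here the average determines the order itself.

Section 2 derives the error equations and checks the hypotheses for particular methods. Section 3 contains the dynamical study. Section 4 revisits a test problem from [3], and Section 5 concludes.

## 2 Error equations of the family

Write

$$f(x)=a(x-\xi)^m\big(1+c_1(x-\xi)+c_2(x-\xi)^2+\cdots\big)=a\,g(x)^m,$$

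with $g$ analytic and $g'(\xi)=1$. Assume $c_1\ne0$, and use the scaled error $w=c_1(x-\xi)/m$. The scaled errors of $y$, $z$ and the next iterate are $w_y,w_z,w_+$.

We always impose the weight conditions of [3, Theorem 1]. They include $Q(0)=G(0,0)=m$ and $Q'(0)=2a_1m$. The expansions in that theorem use the analytic branches

$$U=g(y)/g(x),\qquad Y=g(z)/g(y)$$

in place of $u,t$. With those branches they give

$$w_y=w^2(1+O(w)),\qquad w_z=C_2w^4+O(w^5),\qquad w_+=C_3w^8+O(w^9).\tag{3}$$

From now on $u,t$ are principal roots, with arguments in $(-\pi/m,\pi/m]$. Our hypotheses are the following.

**(H1)** The constants $c_1,C_2,C_3$ are nonzero.

**(H2)** Whenever $\zeta^m=1$, $\zeta\ne1$, $\tau^m=(1-\zeta)^m$ and $|\arg\tau|\le\pi/m$, the weight $G$ is analytic at $(0,\tau)$ and

$$K(\zeta,\tau):=1-\zeta-\zeta\tau\,G(0,\tau)/m\ne0.$$

Put $\omega=\mathrm e^{2\pi i/m}$. We call $\theta=\frac m{2\pi}\arg w\in\mathbb R/m\mathbb Z$ the *angle* of $w$. Let $\beta$ be a real representative of the angle of $C_2$. For $\theta\in S=(-\frac12,\frac12)$, let $l$ be the integer nearest to $2\theta+\beta$. Up to endpoints, the circle is the union of

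$$A=\{\theta\in S:m\mid l\},\qquad B=S\setminus A,\qquad W=(\tfrac12,m-\tfrac12).$$

Let $\Gamma$ consist of the half-integers, the points of $S$ where $l$ jumps and, if $m\ge4$, the integers in $W$. The components of its complement are called *cells*. The cells in $W$ have length $1$ if $m\le3$, and length $\frac12$ otherwise.

**Theorem 1** *Assume (H1) and (H2). On a sufficiently small punctured disc $\Omega$ about $\xi$, iteration (2) is well defined and has the following properties.*

*(i) Each step has the form $w_+=F(w)$, where $F$ belongs to a finite list of analytic functions $Kw^d(1+O(w))$ with $K\ne0$ and $d\ge2$.*

*(ii) There are a constant $M$ and, for each cell $P$, a member $F_P$ of this list which applies whenever $\theta\in P$ and $\operatorname{dist}(\theta,\Gamma)>M|w|$.*

*The leading term of $F_P$ is*

$$C_3w^8\ \text{ on }A,\qquad(1-\omega^{-l})C_2w^4\ \text{ on }B,\qquad K(\zeta,\tau)w^2\ \text{ on }W,\tag{4}$$

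*where $(\zeta,\tau)$ is a pair from (H2) depending on $P$.*

*Proof* We have $u=\zeta U$ and $t=\zeta'Y$ for $m$-th roots of unity $\zeta,\zeta'$. Since $U=w(1+O(w))$, we have $\zeta=\omega^{-j}$ with $j$ the integer nearest to $\theta$, except within $O(|w|)$ of a half-integer.

Suppose $\zeta=1$. Then $Y=C_2w^2(1+O(w))$, so $\zeta'=\omega^{-l}$ except within $O(|w|)$ of $\Gamma$. If $\zeta'=1$, then (3) applies. Otherwise the last substep subtracts $\zeta'C_2w^4(1+O(w))$ from $w_z$, which gives the second term in (4).

Suppose $\zeta\ne1$. Then

$$z-y=-\zeta\,\frac{g(y)}{g'(x)}\big(1+2\zeta w+O(w^2)\big).$$

Also $g'(x)=1+2w+O(w^2)$, and $g'=1+O(w^2)$ on the segment from $y$ to $z$. Hence

$$Y=(1-\zeta)\big(1+2\zeta w+O(w^2)\big).\tag{5}$$

For small $w$, the number $\tau=\zeta'(1-\zeta)$ is therefore one of those in (H2), and $w_+=K(\zeta,\tau)w^2+O(w^3)$.

By (5), $\zeta$ determines $\zeta'$ unless $(1-\zeta)^m$ is negative. This power is purely imaginary for odd $m$ and equals $4$ for $m=2$, so the exception requires $m\ge4$. In that case (5) shows that the sign of $\theta-j$ determines $\zeta'$ once $|\theta-j|>M|w|$.

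Finally, for each admissible pair $(\zeta,\zeta')$, all the expressions above are analytic in $w$. $\square$

### 2.1 Special cases

By formulas (15) and (25) of [3], (H1) excludes only a proper algebraic set of triples $(c_1,c_2,c_3)$.

Since $|\tau|=|1-\zeta|$, the inequality in (H2) holds whenever $|G(0,\tau)|\ne m$. For the methods OM1, OM2 and OM3 tested in [3], the function $G(0,t)/m$ is, respectively,

$$1+t+t^2,\qquad1+t,\qquad\frac{1+2t}{1+t}.$$

Each has modulus greater than one when $t\ne0$ and $|\arg t|\le\pi/3$. This sector contains every $\tau$ in (H2), including $\tau=2$ for $m=2$. All three methods therefore satisfy (H2) for every $m\ge2$.

## 3 Dynamical study

### 3.1 Reduction to a circle map

If $F_P$ has leading term $Kw^d$, define

$$T\theta=d\theta+\frac m{2\pi}\arg K\qquad(\theta\in P).$$

We use the same notation for a lift of $T$ to $\mathbb R$, with the cells repeated periodically. We discard the countably many angles whose orbits meet $\Gamma$.

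Along an orbit of the iteration or of $T$, let $d_n$ be the successive values of $d$, and put $D_n=d_0\cdots d_{n-1}$. Since $\log|w_{n+1}|=d_n\log|w_n|+O(1)$, the ratio $-\log|w_n|/D_n$ stays between positive constants when $\Omega$ is small. Thus

$$\operatorname{ord}(x_0)=\lim D_n^{1/n},$$

and either limit exists if the other does. We define the order of an angle by the same formula.

Let $\Pi$ be a set of values, possibly including "undefined". Write $X(\Pi)\subset\Omega$ and $\Theta(\Pi)$ for the sets of starting points and angles whose orders lie in $\Pi$. Throughout, $\dim$ denotes Hausdorff dimension.

**Lemma 1** *Consider any iteration with properties (i) and (ii) for some finite set $\Gamma$, and let $\Omega$ be sufficiently small. If $\Theta(\Pi)$ has length zero, then $X(\Pi)$ has area zero. Moreover,*

$$\dim X(\Pi)\le1+\dim\Theta(\Pi),$$

*with equality if $\dim\Theta(\Pi)>0$.*

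*Proof* Write $w=\exp(2\pi iZ/m)$, $Z=\theta+i\sigma$ and $r=|w|<r_*$. Each map in the list lifts to this half-plane as $dZ+\gamma+\varepsilon(Z)$. After enlarging $M$, we have $|\varepsilon|,|\varepsilon'|\le Mr$. For small $r_*$ we have $r_{n+1}\le r_n^{3/2}\le r_n/2$, so

$$r_n\le\delta_n:=r_*^{(3/2)^n}.$$

Integrating derivatives along segments shows that every composition $\Phi$ of $n$ lifts satisfies

$$\Phi(Z)-\Phi(Z')=D_n(1+\eta)(Z-Z'),\qquad|\eta|\le\tfrac1{10}.\tag{6}$$

*Exceptional orbits.* Let $\mathcal G$ be the set of $Z$ such that $\operatorname{dist}(\theta_n,\Gamma)>2Mr_n$ for all $n$. Suppose the list has $N$ members, of degrees at most $\bar d$.

The image of a bounded set under $\Phi$ has diameter $O(\bar d^{\,n})$. Its part within $2M\delta_n$ of the lines $\operatorname{Re}Z\in\Gamma$ is covered by $O(\bar d^{\,2n}/\delta_n)$ sets of diameter $O(\delta_n)$. By (6), so is the preimage of that part. For every $s>1$,

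$$\sum_nN^n\bar d^{\,2n}\delta_n^{s-1}<\infty.$$

Hence the points whose orbits never enter $\mathcal G$ form a set of dimension at most one.

*Comparison on $\mathcal G$.* As in the construction of Böttcher coordinates, put

$$H(Z)=\theta_0+\sum_{n\ge0}\frac{\operatorname{Re}\varepsilon_n(Z_n)}{D_{n+1}},\tag{7}$$

where $\varepsilon_n$ belongs to the map used at step $n$. Then $|H(Z)-\theta_0|\le Mr_0$. So $H(Z)$ lies in the cell of $\theta_0$, and $TH(Z)=H(Z_1)$. In particular, $Z$ and $H(Z)$ have the same order.

We claim that $\Lambda(Z)=H(Z)+i\sigma$ is bi-Lipschitz on $\mathcal G$. Suppose the orbits of $Z,Z'$ first occupy different cells of $\mathbb R$ at time $n$. Then $|\theta_n-\theta_n'|>2M(r_n+r_n')$. Consequently $H(Z_n)-H(Z_n')=c(\theta_n-\theta_n')$ with $\frac12\le c\le\frac32$. Dividing by $D_n$ and using (6), we get

$$H(Z)-H(Z')=c\operatorname{Re}\big[(1+\eta)(Z-Z')\big].$$

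If the orbits never separate, this holds with both sides zero for a limit value of $\eta$. Since $\Lambda$ preserves imaginary parts, the claim follows.

Outside the exceptional set, $X(\Pi)$ is thus covered by countably many bi-Lipschitz images of subsets of $\Theta(\Pi)\times\mathbb R$. This proves the assertion about area and the upper bound.

*Lower bound.* The same covering argument in one dimension shows that, outside a set of dimension zero, every $\theta^*$ satisfies $\operatorname{dist}(T^n\theta^*,\Gamma)\ge c\delta_n$ for some $c>0$ and all $n$. Fix such a $\theta^*$ and a horizontal line in the half-plane on which $3Mr_0<cr_*$.

Apply to the points of this line the maps $F_P$ prescribed by the orbit of $\theta^*$. Series (7) then defines a continuous function at bounded distance from $\theta_0$, so it equals $\theta^*$ at some $Z$. For this point,

$$|\theta_n-T^n\theta^*|\le Mr_n,\qquad3Mr_n<c\delta_n.$$

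By (ii), the prescribed orbit is the true orbit, and $Z\in\mathcal G$.

For each $c$, therefore, $\Lambda(\mathcal G)$ contains the product of the corresponding set of angles with a half-line. Letting $c\to0$ proves the lower bound. $\square$

To count itineraries, divide the circle into finitely many *letters*. Each letter is a finite union of intervals, on which $T$ is injective and has constant slope. An inverse branch has boundedly many discontinuities, so applying it to a disjoint union of intervals adds only boundedly many intervals. By induction we obtain:

**(C)** The angles with a prescribed initial word of length $n$ form $O(n)$ intervals of total length at most $m/D_n$.

### 3.2 Double zeros

For $m=2$ we can treat any number $k\ge2$ of substeps. Set $x^{(0)}=x$, $x^{(1)}=x-2f(x)/f'(x)$ and

$$x^{(i+1)}=x^{(i)}-\frac{f(x)}{f'(x)}\,t_1\cdots t_i\,G_i(t_1,\dots,t_i),\qquad t_i=\Big(\frac{f(x^{(i)})}{f(x^{(i-1)})}\Big)^{1/2}\tag{8}$$

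for $1\le i<k$. The next iterate is $x^{(k)}$. For these schemes we assume:

**(H3)** We have $c_1\ne0$ and $G_i(0)=2$. Each $G_i$ is analytic and positive at all points $(0,\tau_2,\dots,\tau_i)$ with $\tau_j\ge0$. With analytic branches, the scaled errors are $w^{(i)}=C_iw^{2^i}(1+O(w))$ with $C_i\ne0$, for $0\le i\le k$.

**Theorem 2** *Let $m=2$ and use principal roots. Consider either (2) under (H1) and (H2), with $k=3$, or (8) under (H3). If $\Omega$ is sufficiently small, then*

$$\operatorname{ord}(x_0)=2^{\,2-2^{1-k}}\quad\text{for almost every }x_0\in\Omega.$$

*For $1<\lambda\le k$, the points of order $2^\lambda$ form a set of dimension $1+\mathcal H(\lambda)/\lambda$, where*

$$\mathcal H(\lambda)=\inf_{s>0}\log_2\frac{s+s^2+\dots+s^{k-1}+2s^k}{s^\lambda}.$$

*In particular, the formal order $2^k$ is attained on a set of dimension $1+1/k$.*

*Proof* We first check (i) and (ii) for (8). Suppose $t_i$ is the first root that differs from its analytic branch. Then $w^{(i+1)}=2w^{(i)}(1+O(w))$. Inductively, each later ratio $w^{(j+1)}/w^{(j)}$ tends to $1+G_j/2>0$, with $G_j$ evaluated at a point covered by (H3). The later principal roots are therefore the analytic ones, and $w_+=K_iw^{2^i}(1+O(w))$ with $K_i\ne0$.

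If the earlier roots are correct, the analytic value of $t_i$ has angle $\psi_i+O(|w|)$, where

$$\psi_i=2^{i-1}\theta+\pi^{-1}\arg(C_i/C_{i-1})\pmod2.$$

This gives (i) and (ii), with $\Gamma$ the set where some $\psi_i$ is a half-integer. For (2), Theorem 1 gives the same description.

Now $\psi_{i+1}=2\psi_i+\text{const}$, and doubling maps each of the half-circles $S,W$ bijectively onto the circle, up to endpoints. By induction, $\psi_i$ maps $\{\psi_1,\dots,\psi_{i-1}\in S\}$ bijectively onto the circle.

On the part of this set where $\psi_i\in W$, we have $T=2\psi_i+\text{const}$, which is again a bijection onto the circle. On the set where all roots are correct, $T=4\psi_{k-1}+\text{const}$ covers the circle twice. We obtain $k+1$ letters, each mapped bijectively onto the circle, with slopes

$$2,\ 4,\ \dots,\ 2^{k-1},\ 2^k,\ 2^k.$$

Every word of length $n$ has normalized measure $1/D_n$, so successive letters are independent and identically distributed. The mean of $\log_2d$ is

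$$\sum_{i<k}i2^{-i}+k2^{1-k}=2-2^{1-k}.$$

The strong law of large numbers and Lemma 1 prove the first assertion.

For the dimension we adapt the classical digit-frequency argument [9] to letters that need not be intervals. The polynomial in the definition of $\mathcal H$ is the generating function of the values $\log_2d$. Hence at most $2^{n(\mathcal H(\lambda)+o(1))}$ words satisfy $|n^{-1}\log_2D_n-\lambda|<\epsilon$, where $o(1)\to0$ with $\epsilon$. By (C), $\dim\Theta(\{2^\lambda\})\le\mathcal H(\lambda)/\lambda$.

By the Gibbs variational principle, there is a Bernoulli measure $\nu$ on sequences of letters with entropy $\mathcal H(\lambda)>0$ bits, for which $\log_2d$ has mean $\lambda$. Fix $\epsilon>0$. The strong law gives a constant $c$ and a set of positive $\nu$-measure on which $D_n^{1/n}\to2^\lambda$ and every initial word has measure at most $cD_n^{-\mathcal H(\lambda)/\lambda+\epsilon}$.

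All but countably many sequences are itineraries. Indeed, the closures of the nested word sets have a common point. Either this point has the given itinerary, or it is one of the countably many preimages of endpoints and the sequence is one of its two one-sided itineraries.

Fix $j\ge1$. There is $\delta>0$ such that an interval shorter than $\delta$ splits into at most two intervals on which the first $j$ letters are constant and $T^j$ is affine. Given a short interval $J$, repeat this splitting on each piece until $D_n|J|\ge\delta$. This happens by time $j+\log_2(\delta/|J|)$. Thus $J$ is covered by $O(|J|^{-1/j})$ words, each with $D_n\ge\delta/|J|$.

Since $\nu$ has no atoms, every cover of $\Theta(\{2^\lambda\})$ by short intervals satisfies

$$\sum_J|J|^{\mathcal H(\lambda)/\lambda-\epsilon-1/j}\ge c'>0.$$

Let $\epsilon\to0$ and $j\to\infty$, and apply Lemma 1. Finally, $\mathcal H(k)=1$. $\square$

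**Remark 1** In this class, formal orders $4$, $8$ and $16$ become $2^{3/2}\approx2.83$, $2^{7/4}\approx3.36$ and $2^{15/8}\approx3.67$. No number of substeps reaches four.

### 3.3 Higher multiplicities

For $m\ge3$, Lebesgue measure need not be invariant, and the weight $G$ controls where the cells of $W$ are sent. The following bound holds wherever they are sent.

**Theorem 3** *Let $m\ge3$, use principal roots in (2), and assume (H1) and (H2). If $\Omega$ is sufficiently small, then for almost every $x_0\in\Omega$ the order exists and*

$$\operatorname{ord}(x_0)=2^{\,2+\mu(A)-\mu(W)}<4,$$

*where $\mu$ is one of the finitely many ergodic absolutely continuous invariant probability measures of $T$. The points of order eight form a set of dimension at most $4/3$ if $m=3$, and at most $1$ if $m\ge4$.*

We must show that $\mu(A)<\mu(W)$. We do so with a potential that depends on the lengths of intervals.

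Suppose first that $A\ne\emptyset$. Reflecting the circle if necessary, we may take $0\le\beta<\frac32$. Write $B_l$ for the cell of $B$ with index $l$. By (4),

$$T\theta=4\theta+\beta-\tfrac l2+\operatorname{sgn}(l)\tfrac m4\pmod m\qquad(\theta\in B_l).$$

If $\beta\le\frac12$, the cells of $S$ from left to right are $B_{-1}$ (possibly empty), $A=(-\frac14-\frac\beta2,\frac14-\frac\beta2)$ and $B_1$. Their images satisfy

$$TB_{-1}=\big(\tfrac{3m}4-\tfrac32+\beta,\ \tfrac{3m}4-\tfrac12-\beta\big),\qquad TB_1=\big(\tfrac m4+\tfrac12-\beta,\ \tfrac m4+\tfrac32+\beta\big).\tag{9}$$

If $\beta>\frac12$, the cells are $A=(-\frac12,\frac14-\frac\beta2)$, $B_1$ and $B_2=(\frac34-\frac\beta2,\frac12)$, and

$$TB_1=\big(\tfrac m4+\tfrac12-\beta,\ \tfrac m4+\tfrac52-\beta\big),\qquad TB_2=\big(\tfrac m4+2-\beta,\ \tfrac m4+1+\beta\big).\tag{10}$$

Put $\kappa=5/(\mathrm e\ln5)$, so that $1.142<\kappa<1.143$, and define

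$$\Psi(L)=\min_{s\ge0}\,(sL+\kappa5^{-s})=\begin{cases}L\log_5(5/L),&0<L\le5/\mathrm e,\\ \kappa,&L\ge5/\mathrm e.\end{cases}$$

In particular, $\Psi(1)=1$ and $\Psi(2)=\kappa$.

For a bounded open interval $J\subset\mathbb R$, let $V(J)$ be the sum of $V(I)$ over its intersections $I$ with the cells, where

$$V(I)=\begin{cases}|I|+\frac18\Psi(8|I|),&I\subset A,\\ -|I|+\frac12\Psi(2|I|),&I\subset W,\\ \frac14V(TI),&I\subset B.\end{cases}\tag{11}$$

The image of a cell of $B$ meets at most two cells of $B$. The last line is therefore a contraction, with factor $\frac12$, on bounded functions of intervals in cells of $B$. It determines $V$, and iterating it from zero shows that $V(J)\ge-|J|$.

**Lemma 2** *If $m\ge3$, $A\ne\emptyset$ and $|J|\le4$, then $V(J)\le\Psi(|J|)-|J|/400$.*

*Proof* For $s\ge0$ put

$$E(J)=\frac{V(J)-s|J|}{\kappa5^{-s}}.$$

This quantity is additive over cells, and $E(I)=E(TI)/4$ on $B$.

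*Step 1: cells of $W$ and $A$.* Using $s+1$ in the definition of $\Psi$ gives $E\le\frac1{10}$ for an interval in a cell of $W$. A whole cell of $W$ has $E\le0$. Hence every interval in $W$ has $E\le\frac15$. For $m=3$, a whole cell has exactly

$$E=-\phi,\qquad\phi=5^s\Big(\frac{1+s}\kappa-\frac12\Big).$$

An interval in $A$ of length at most $\ell$ has $E\le\alpha_\ell$, where

$$\alpha_\ell=5^s\Big(\frac18+\frac{(1-s)\ell}\kappa\Big)\quad(s\le1),\qquad\alpha_\ell=\frac58\quad(s\ge1).$$

The first bound uses $\Psi\le\kappa$, and the second uses $s-1$ in the definition of $\Psi$. Maximizing in $s$ gives $\alpha_\ell\le\ell\exp(5/(8\mathrm e\ell))$. Thus

$$\tfrac18\le\alpha_{1/4}\le\alpha_{3/8}<0.693,\qquad\alpha_{3/8}\le\alpha_{1/2}<0.792.$$

Writing $\alpha=\alpha_{1/4}$, we also have

$$\alpha\le\phi,\qquad2\alpha-\phi\le\tfrac25.\tag{12}$$

For $s\ge1$ this follows from $\phi>6$. For $s\le1$ it follows from

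$$\phi-\alpha=5^s\Big(\frac{3+5s}{4\kappa}-\frac58\Big)>0,$$

$$2\alpha-\phi=5^s\Big(\frac34-\frac{1+3s}{2\kappa}\Big)\le0.32\cdot5^s(1-4s)\le0.32.$$

*Step 2: intervals $J\subset S$.* We claim that

$$E(J)\le\max\big\{\alpha_{1/2}+\tfrac1{10},\ \alpha_{3/8}+\tfrac15\big\}.\tag{13}$$

(a) Let $m\ge4$. By (9) and (10), the images of $B_{-1}$ and $B_2$ lie in $W$, so intervals in these two cells have $E\le\frac1{20}$. Also $TB_1\subset B_2\cup W$, up to endpoints. An interval in $TB_1$ therefore has $E\le\max\{\frac15,\frac1{20}+\frac1{10}\}$. Hence intervals in $B_1$ also have $E\le\frac1{20}$, and (13) follows.

(b) Let $m=3$ and $\beta\le\frac34$. Again, intervals in $B_{-1}$ or $B_2$ have $E\le\frac1{20}$. The image $TB_1$ starts in $[\frac12,\frac32)$. Its part beyond $\frac52$ has length at most $\frac14$ and lies in the translate of $B_{-1}\cup A$.

If $J$ meets $A$, then $J\cap B_1$ is an initial segment of $B_1$. Its image either stays in $W$ or contains the whole cell $(\frac32,\frac52)$. By (12),

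$$4E(J\cap B_1)\le\max\big\{\tfrac15,\ \tfrac1{10}-\phi+\tfrac1{20}+\alpha\big\}=\tfrac15,$$

which gives (13). If $J$ misses $A$, then

$$E(J)\le\tfrac1{20}+\tfrac14\big(\tfrac15+\tfrac1{20}+\alpha\big)\le\alpha_{1/2}+\tfrac1{10}.$$

(c) Let $m=3$ and $\beta>\frac34$, so that $|A|<\frac38$. The image $TB_1$ starts to the right of $A$, contains $(\frac12,\frac32)$ and ends before $\frac52$. The image $TB_2$ starts in $W$ and ends in $S+3$. It meets $A+3$ in an interval of length $\min\{\beta-\frac34,\frac34-\frac\beta2\}\le\frac14$.

Let $b_i\ge0$ be the supremum of $E$ over the intervals in $B_i$, including the empty one. Put $b=\max\{b_1+b_2,\frac1{10}\}$. Then

$$4b_1\le b+\tfrac1{10},\qquad4b_2\le b+\tfrac1{10}+\alpha,\qquad4E(B_1)\le b+\tfrac1{10}-\phi.$$

Hence $b\le\frac1{10}+\frac\alpha2$ and $b_1<\frac15$. These bounds give (13) if $J$ misses $A$ or misses $B_2$. Otherwise $J\supset B_1$, and (12) gives

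$$E(B_1)+b_2\le\tfrac14\big(\tfrac25+2\alpha-\phi\big)\le\tfrac15.$$

This proves (13). In particular, every $J\subset S$ has $E(J)\le0.893$. Taking $s=0$ in (13) also gives $V(J)\le0.76$.

*Step 3: $|J|\le1$.* Either $J$ lies in $W$, or it meets one translate of $S$ and has at most one incomplete cell of $W$. In both cases $E(J)\le0.993$. Choose the $s$ that attains $\Psi(|J|)$, for which $\kappa5^{-s}=|J|/\ln5$. Then

$$V(J)\le\Psi(|J|)-0.007\,|J|/\ln5\le\Psi(|J|)-|J|/400.$$

*Step 4: $1<|J|\le4$.* Since $\Psi(|J|)\ge1$, it suffices to prove $V(J)\le0.99$. Take $s=0$. The incomplete cells of $W$ contribute at most $\kappa/5<0.23$. This settles the case in which $J$ meets at most one translate of $S$.

Otherwise $J$ meets exactly two translates, and $m\le4$. If $m=3$, it contains two whole cells of $W$, so

$$V(J)\le1.52+(\kappa-2)+0.23<0.99.$$

If $m=4$, it has no incomplete cell of $W$, and its two ends project to disjoint intervals of $S$. These consist of at most four pieces of cells. At most two pieces lie in $A$, and their total length is at most $\frac12$. By (a),

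$$V(J)\le\tfrac12+\tfrac{2\kappa}8+\tfrac{2\kappa}{20}<0.99.\qquad\square$$

*Proof of Theorem 3* We use the following results of Lasota–Yorke [10] and Li–Yorke [11]. A piecewise $C^2$ interval map with finitely many pieces and $\inf|T'|>1$ has finitely many ergodic absolutely continuous invariant probability measures. Each is equivalent to Lebesgue measure on a finite union of intervals, and almost every orbit enters one of these unions.

Since $\log_2T'=2+1_A-1_W$, Birkhoff's theorem and Lemma 1 give the formula for the order.

Fix one of these measures $\mu$. The set $B$ has at most three cells, each mapped injectively with slope four. The angles that stay in $B$ forever thus form a null set, so $\mu(A\cup W)>0$. If $A$ is empty, this proves $\mu(A)<\mu(W)$.

Otherwise put $\rho=1_A-1_W+\frac1{400}1_{A\cup W}$. We claim that every bounded interval $J$ satisfies

$$\int_J\sum_{i<n}\rho(T^i\theta)\,d\theta\le V(J)+|J|.\tag{14}$$

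This holds for $n=0$ because $V(J)\ge-|J|$. For the inductive step, additivity lets us assume that $J$ lies in one cell, of slope $d$. The integral with $n+1$ terms is then at most

$$\rho|_J\,|J|+V(TJ)/d+|J|.$$

On $B$ this equals $V(J)+|J|$. On $A$ or $W$ it is at most $V(J)+|J|$, by (11) and Lemma 2, since $|TJ|\le4$. This proves (14).

Choose $J$ in the support of $\mu$, divide (14) by $n$, and let $n\to\infty$. We obtain $\int\rho\,d\mu\le0$, that is,

$$\mu(A)-\mu(W)\le-\tfrac1{400}\,\mu(A\cup W)<0.$$

Finally, order eight requires visits to $A$ to have frequency one. Since $|TA|\le4$, the set $A$ can be divided into at most $q$ letters, where $q=2$ for $m=3$ and $q=1$ for $m\ge4$. At most $q^n2^{o(1)n}$ words of length $n$ have no more than $\epsilon n$ other letters, where $o(1)\to0$ with $\epsilon$. By (C), $\dim\Theta(\{8\})\le\log q/\log8$. Lemma 1 completes the proof. $\square$

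## 4 A test problem revisited

The constants in this section come from the error formulas. We report no new numerical runs.

**Example 1** (Van der Waals equation) The first test function in [3] is

$$f_1(x)=(x-1.75)^2(x-1.72),$$

for which $w=\frac{50}3(x-1.75)$. The definition of $K$ and formulas (15) and (25) of [3] give the following values.

| Method | $K(-1,2)$ | $C_2$ | $C_3$ |
|---|---|---|---|
| OM1 | $16$ | $3/2$ | $21/2$ |
| OM2 | $8$ | $9/2$ | $1899/8$ |
| OM3 | $16/3$ | $9/2$ | $819/2$ |

The numbers $C_3(50/3)^7$ agree with the asymptotic error constants in Table 1 of [3].

All these constants are positive. A small positive error therefore stays positive, and a small negative error becomes positive after one quadratic step. Every real starting point in $\Omega$ has order eight, in agreement with the published computations.

The positive ray, however, corresponds to a repelling fixed point of $T$, with multiplier $8$. By Theorem 2, almost every complex starting point in $\Omega$ has order $2^{7/4}$. Basin plots that record only convergence cannot distinguish the two behaviours.

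**Remark 2** In all three tests of [3] with real multiple zeros, the starting point satisfies $c_1(x_0-\xi)>0$, so its angle is exactly zero. In the only test with non-real zeros, the authors report that the computed order falls short of the theoretical one. This is consistent with Theorem 1.

## 5 Conclusions

Under (H1) and (H2), family (2) with principal roots has order less than four from almost every complex point near a multiple zero. Its efficiency index is then below the value $\sqrt2$ of method (1). At a double zero the index is $2^{7/16}\approx1.354$, compared with the formal value $8^{1/4}\approx1.682$.

The expansions of [3] remain valid for analytic branches. Our theorems do not cover other branch rules, or weights that violate (H2), such as $G(0,t)=m/(1-t)$ for $m=2$. We have not determined the largest possible almost-everywhere order for $m\ge3$.
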